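# Near-Linear Observation Selection for Quadratic Models under the True Mean Square Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many noisy quadratic observations of an $m$-dimensional Gaussian parameter must be kept when quality is measured by the error of the optimal estimator. Linearized criteria and Van Trees criteria do not control this error. Lifting to a linear model does control it, but can cost order $m^2$ observations. We prove that any $n$ quadratic observations contain a subset of size $O(m\varepsilon^{-1}\log^4(n/\delta))$ from which, with probability $1-\delta$, the signals of all discarded observations can be predicted to within $\sqrt\varepsilon$ noise standard deviations. Nothing is assumed about the measurement matrices or the noise levels. As a consequence, every fractional design of budget $k$ can be replaced by $(1+\varepsilon)k+O(m\varepsilon^{-1}\log^4(n/\delta))$ actual observations, while the true mean square error grows by at most a $\delta$ fraction of the prior variance. The size of the predicting subset is optimal up to logarithms, and for general priors order $m^2$ is necessary. The proof rests on a random self-reduction for quadratic models. The subset is found with $O(\log^2(n/\delta))$ calls to a least-squares oracle. When the individual signal-to-noise ratios are bounded, a subset of near-linear size is found in polynomial time without an oracle.

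## 1 Introduction

A sensing system can usually acquire or transmit only a small part of the measurements available to it. Deciding which ones to keep is the common task of sensor selection (Joshi and Boyd, 2009), sensor placement (Krause et al., 2008) and Bayesian experimental design (Chaloner and Verdinelli, 1995). The choice is ultimately judged by the mean square error (MSE) that can be achieved from the retained data.

For linear models, the number of observations needed is governed by the number $m$ of unknowns. About $m/\varepsilon$ well-chosen observations predict all the others with error variance $\varepsilon$ times the noise variance. A budget of similar order suffices to turn any fractional allocation of sensing effort into a subset of almost the same quality (Kiefer and Wolfowitz, 1960; Batson et al., 2012; Nikolov et al., 2019; Allen-Zhu et al., 2021). These facts hold for every family of measurement vectors. Their proofs depend on the closed form of the error covariance.

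Phase retrieval and range-based localization lead instead to quadratic observations. The posterior may then have exponentially many modes, and the error covariance has no closed form. Hashemi et al. (2019) computed the Van Trees lower bound for such models and showed that its usual scalarizations can be optimized greedily with approximation guarantees. As they point out, these criteria are surrogates, so the guarantees do not extend to the MSE itself.

In this paper we show that, under a Gaussian prior, both facts about linear models hold for all quadratic models and for the true MSE. The price is a polylogarithmic factor in size and a small additive error. We first prove that every quadratic model has a *core*, a set of nearly $m/\varepsilon$ observations that predicts all the others simultaneously. We then prove that once a core is included, independent rounding of any fractional design essentially preserves its Bayes risk. Finally, we give algorithms that find a core, and we apply the results to localization and phase retrieval.

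## 2 Observation Selection and Its Relaxation

Let $\theta\sim\mathcal N(0,P)$ in $\mathbb R^m$ with $P\succ0$. The available observations are
$$y_i=q_i(\theta)+\nu_i,\qquad q_i(\theta)=\tfrac12\theta^\top X_i\theta+z_i^\top\theta,\qquad i\in[n].\tag{1}$$
The symmetric matrices $X_i$ and the vectors $z_i$ are known. The noises $\nu_i\sim\mathcal N(0,\sigma_i^2)$, $\sigma_i>0$, are independent of each other and of $\theta$. Constant terms and a nonzero prior mean can be removed by centering.

For $S\subseteq[n]$, put $y_S=(y_i)_{i\in S}$ and $M_S=\mathbb E\,\mathrm{Cov}(\theta\mid y_S)$. For a scalar random variable $\psi$, put $\mathrm{mmse}(\psi\mid y_S)=\mathbb E\,\mathrm{Var}(\psi\mid y_S)$. The selection problem is
$$\min_S\ \mathrm{Tr}\,M_S\quad\text{s.t.}\quad|S|\le k.\tag{2}$$
Its standard relaxation allows an observation to be taken at a fraction of its precision.

**Definition 1.** A *fractional design* is a vector $w\in[0,1]^n$, and its *budget* is $\sum_iw_i$. Its data are $y_i^w=\sqrt{w_i}\,q_i(\theta)+\nu_i$, and $M_w=\mathbb E\,\mathrm{Cov}(\theta\mid y^w)$.

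Subsets are the designs with $w\in\{0,1\}^n$. In linear regression, a fractional design can be rounded with loss $1+\varepsilon$ once $k\gtrsim m/\varepsilon^2$ (Allen-Zhu et al., 2021). For A-optimality, $k\gtrsim m/\varepsilon+\varepsilon^{-2}\log(1/\varepsilon)$ is enough (Nikolov et al., 2019). Three kinds of tools have been available for the model (1).

*Surrogate criteria.* Hashemi et al. (2019) replace $M_S$ by the lower bound
$$\Big(P^{-1}+\sum_{i\in S}\sigma_i^{-2}(X_iPX_i+z_iz_i^\top)\Big)^{-1}.\tag{3}$$
This bound can be misleading at every noise level. Take $m=P=1$, with $k$ observations of $\theta^2$ and one of $\theta$, all of variance $\sigma^2$. Optimizing (3) selects the $k$ squares. Their true MSE is $1$, since the posterior is symmetric. The discarded observation alone has MSE below $\sigma^2$. Certified bounds on the information gain are also available for nonlinear models (Doumbouya et al., 2026), but their sharpness depends on how close the data are to Gaussian.

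*Lifting.* The model (1) is linear in $(\theta\theta^\top,\theta)$. If the lifted information matrix of $S$ dominates that of $w$, then $y^w$ can be simulated from $y_S$ (Hansen and Torgersen, 1974), so $M_S\preceq M_w$. Such domination forces $|S|$ to be at least the lifted rank of $w$, which can be $m(m+3)/2$. Near-linear sampling bounds are known for generalized linear objectives and single-index models (Jambulapati et al., 2024; Gajjar et al., 2024). There each term depends on one linear form, and the guarantee concerns a regression loss.

*Generalization bounds.* From nearly $m$ random measurements of a low-rank matrix one can predict *most* of the others (Srebro et al., 2004; Foygel et al., 2011). This does not control the MSE. The few mispredicted observations vary with $\theta$, and they may be exactly the ones that separate two posterior modes. Proposition 1(b) gives an example.

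## 3 Cores of Quadratic Models

Throughout, $\varepsilon,\delta\in(0,1/2]$ and $\Lambda=\log(n/\delta)$. The letter $C$ denotes absolute constants. All proofs are in the supplementary material.

**Definition 2.** A set $B\subseteq[n]$ is an *$(\varepsilon,\delta)$-core* if there are possibly randomized estimators $\hat q_i=\hat q_i(y_B)$ such that
$$\Pr\big(|\hat q_i-q_i(\theta)|\le\sqrt\varepsilon\,\sigma_i\ \text{ for all }i\notin B\big)\ge1-\delta.$$

**Theorem 1.** *Every model (1) has an $(\varepsilon,\delta)$-core of size at most $Cm\Lambda^4/\varepsilon$.*

The bound does not depend on the ranks, norms or conditioning of the $X_i$. It holds however small the $\sigma_i$ are, and it does not require $\theta$ to be identifiable.

Given a core, each remaining observation carries only a weak signal. The next result turns this into a comparison of Bayes risks.

**Theorem 2.** *Let $B$ be an $(\varepsilon,\delta)$-core and let $w$ be a fractional design of budget $k$. Let $R$ contain each $i$ independently with probability $\min\{1,(1+\varepsilon)w_i\}$. For every $\psi=\psi(\theta)$ with $\mathbb E\psi^4<\infty$, put $\Delta=16(\delta\,\mathbb E\psi^4)^{1/2}$. Then*
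$$\mathbb E_R\,\mathrm{mmse}(\psi\mid y_{B\cup R})\le\mathrm{mmse}(\psi\mid y^w)+\Delta,\tag{4}$$
$$\mathrm{mmse}(\psi\mid y_B)\le e^{\varepsilon k}\big(\mathrm{mmse}(\psi\mid y^w)+\Delta\big).\tag{5}$$

Neither $B$ nor the law of $R$ depends on $\psi$. Together the two theorems give our main result on the MSE.

**Theorem 3.** *For every model (1) there is a set $B$ with $|B|\le Cm\Lambda^4/\varepsilon$ such that the following hold for every fractional design $w$, where $k$ is its budget.*

*(a) Some $S\supseteq B$ with $|S|\le(1+\varepsilon)k+Cm\Lambda^4/\varepsilon$ satisfies*
$$\mathrm{Tr}\,M_S\le\mathrm{Tr}\,M_w+\delta\,\mathrm{Tr}\,P.$$

*(b) $M_B\preceq e^{\varepsilon k}(M_w+\delta P)$.*

Part (a) says that once $k\gtrsim m\Lambda^4/\varepsilon^2$, a budget increase by the factor $1+O(\varepsilon)$ closes the gap between (2) and its relaxation, up to $\delta\,\mathrm{Tr}\,P$. Since $\delta$ enters the size only through its logarithm, one may take $\delta=\varepsilon\,\mathrm{Tr}\,M_w/\mathrm{Tr}\,P$ to obtain a relative error $\varepsilon$. The choice $w_i=k/n$ needs no optimization. It shows that such a subset does as well as all $n$ observations with their variances multiplied by $n/k$.

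Part (b) with $\varepsilon=\gamma/k$ gives one set of $O(mk\Lambda^4/\gamma)$ observations that competes with *all* $k$-subsets in the semidefinite order, up to the factor $e^\gamma$ and the term $\delta P$. This is a quadratic counterpart of the spectral spanners of Indyk et al. (2020).

Theorem 1 is nearly tight, and some hypothesis on the prior is necessary.

**Proposition 1.** *(a) For $\varepsilon\le1/10$ there is a linear Gaussian model with $n=m\lceil1/\varepsilon\rceil$ in which every $(\varepsilon,\delta)$-core has at least $m/(4\varepsilon)$ elements.*

*(b) Let $\theta$ be uniform on $\{e_a+e_b:a<b\}$. Observe the $n=\binom m2$ products $\theta_a\theta_b$ with noise level $\sigma\le1/2$. Every $(\varepsilon,\delta)$-core has at least $(1-\delta)n-1$ elements. Moreover, $\mathrm{Tr}\,M_S\ge1-(|S|+1)/n$ for all $S$, while a fractional design of budget $1$ has $\mathrm{Tr}\,M_w\to0$ as $\sigma\to0$.*

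By part (b), no argument that works for every fixed $\theta$ can improve on the order $m^2$ given by lifting.

## 4 Near-Linear Observation Selection

Rescale the model so that $P=I$ and $\sigma_i=1$, and write $q=(q_1,\dots,q_n)$. For independent $\theta_1,\dots,\theta_c\sim\mathcal N(0,I)$, define the *superposed model*
$$Y_i=Q_i+\nu_i,\qquad Q=\sum_{l=1}^cq(\theta_l).\tag{6}$$
This is a quadratic model with $cm$ unknowns. Any predictor for (6) gives one for (1). We simulate $\theta_2,\dots,\theta_c$, add their signals to the real data, predict $Q_i$, and subtract the simulated part. The key lemma says that this reduction turns a constant error probability into a very small exceptional set of parameters. Fix $\eta=2^{-8}$.

**Lemma 1.** *Let $c\ge3$, and let $a:\mathbb R^n\to[0,1]$ be measurable with $\mathbb E\,a(Q)\le\eta$. Then the set*
$$\mathcal B=\Big\{x\in\mathbb R^m:\ \mathbb E\,a\Big(q(x)+\sum_{l=2}^cq(\theta_l)\Big)\ge\frac14\Big\}$$
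*has standard Gaussian measure at most $e^{1-\sqrt c}$.*

Symmetry under permutations of the summands would give only a bound of order $1/c$. For quadratic $q$, the sum $Q$ is also invariant under a group of rotations that mix the summands. The real parameter is therefore hidden among exponentially many nearly independent candidates.

Self-correction by adding random inputs goes back to Blum et al. (1993), and embedding one instance among simulated ones is standard in hardness amplification (see Hirahara and Shimizu, 2023). Our use of hypercontractivity follows the subspace sampling argument of Klartag and Regev (2011).

A *solver* is a deterministic measurable rule that receives a vector $p\in[0,1]^n$, a set $S$ and the data $Y_S$, and returns $\hat Q\in\mathbb R^n$. Algorithm 1 tests a solver on simulated data and reweights the observations as in Clarkson (1995). It uses
$$T=\lceil C_0\Lambda\rceil,\qquad c=\big\lceil(1+\log(2nT/\delta))^2\big\rceil=O(\Lambda^2),$$
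where $C_0$ is a large absolute constant.

**Algorithm 1: Core Selection**

*Input:* the model, $\varepsilon$, $\delta$, a solver, and a sample size $s\ge T$.

1. If $s\ge n$, return $[n]$. Otherwise set $B=\emptyset$ and $\lambda_i=1$ for all $i$.
2. Repeat the following $5T$ times, stopping early if $\lambda=0$.
   - Put $p_i=\min\{1,s\lambda_i/\sum_j\lambda_j\}$. Draw $S$ by including each $i$ independently with probability $p_i$.
   - Run the solver on $(p,S,Y_S)$ for $T$ independent simulations of (6). Let $\hat e_i$ be the fraction of runs with $|\hat Q_i-Q_i|>\sqrt\varepsilon$.
   - Add $S$ to $B$ and set $\lambda_i=0$ for $i\in S$.
   - Every $i$ with $\lambda_i>0$ and $\hat e_i\le3\eta/4$ *passes*. Halve its weight, or set its weight to $0$ if this is its $T$-th pass.
3. Return $B\cup\{i:\lambda_i>0\}$.

The algorithm sees no real data, so the selection is nonadaptive. We analyze two solvers.

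The *least-squares solver* finds $\hat\theta_1,\dots,\hat\theta_c$ that minimize $\sum_{i\in S}(Y_i-\sum_lq_i(\hat\theta_l))^2$ to within an additive $1$. It returns $\hat Q=\sum_lq(\hat\theta_l)$. This problem is NP-hard in general, and we treat it as an oracle.

The *convex solver* uses
$$H_i=\frac12\begin{pmatrix}X_i&z_i\\z_i^\top&0\end{pmatrix},\qquad\rho=1+\max_i\frac{\mathrm{Var}\,q_i(\theta)}{\sigma_i^2},\qquad A=I+\frac m{\rho s}\sum_ip_iH_i^2.$$
It minimizes $\sum_{i\in S}|Y_i-\langle H_i,W\rangle|$ to within an additive $1$ over
$$\mathcal K=\{W\succeq0:\ \mathrm{Tr}(AW)\le48cm/\eta\},$$
and returns $\hat Q_i=\langle H_i,\hat W\rangle$. This adapts the weighted trace norm of Foygel et al. (2011). The leading block of $4H_i^2$ is $X_i^2+z_iz_i^\top$, so the Van Trees information in (3) reappears here as the regularizer.

**Theorem 4.** *Algorithm 1 makes $O(\Lambda^2)$ solver calls. With any solver, its output is an $(\varepsilon,\delta)$-core with probability at least $1-\delta$. For a sufficiently large $C$, each of the following holds with probability at least $1-\delta$.*

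*(a) With the least-squares solver and $s=\lceil Cm\Lambda^3/\varepsilon\rceil$, the output is an $(\varepsilon,\delta)$-core of size $O(m\Lambda^4/\varepsilon)$.*

*(b) With the convex solver and $s=\lceil C\rho m\Lambda^5/\varepsilon^2\rceil$, the output is an $(\varepsilon,\delta)$-core of size $O(\rho m\Lambda^6/\varepsilon^2)$. The selection and the predictors $\hat q_i$ use $\mathrm{poly}(n,m)$ arithmetic operations and random samples.*

Part (a) proves Theorem 1. By the first assertion, a heuristic solver may also be used: poor performance enlarges the output but does not invalidate it.

Without noise, no solver is needed and the worst-case size can be determined exactly.

**Theorem 5.** *Draw $g_1,g_2\sim\mathcal N(0,I)$ independently. Let $B$ index a maximal linearly independent subfamily of the vectors $(\nabla q_i(g_1),\nabla q_i(g_2))\in\mathbb R^{2m}$, so that $|B|\le2m$. Almost surely, for almost every $\theta$ and every $\theta'\in\mathbb R^m$,*
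$$q_B(\theta')=q_B(\theta)\ \Longrightarrow\ q(\theta')=q(\theta).$$
*For some models no set of fewer than $2m$ observations has this property.*

For squared distances, linear bounds of this kind are known in rigidity theory (Garamvölgyi and Jordán, 2023; Garamvölgyi, 2023). Our proof uses the tangent space argument of Connelly (2005). The idea of deducing identifiability from a rank condition with one more summand appears in Casarotti and Mella (2019).

## 5 Applications

### 5.1 Cooperative localization and tracking

Consider $N$ agents in the plane or in space whose positions $x_1,\dots,x_N$ have a joint Gaussian prior, such as the predictive distribution of a Kalman filter. Each link $\{a,b\}$ of an arbitrary graph can measure $\frac12\|x_a-x_b\|^2$ with its own noise level. The lifted measurement vectors are linearly independent, so the lifting argument cannot discard a single link.

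Theorem 1 gives $O(N\varepsilon^{-1}\log^4(N/\delta))$ links that predict every other squared range in the graph more accurately than that link could measure it. No rigidity or connectivity assumption is needed.

### 5.2 Phase retrieval

Let $\theta\in\mathbb C^d$ be Gaussian and let $y_i=\frac12|a_i^*\theta|^2+\nu_i$, with arbitrary vectors $a_i$. Separating real and imaginary parts gives (1) with $m=2d$.

The global phase is unobservable, so a natural target is $\theta\theta^*$. The real and imaginary parts of its entries are Gaussian polynomials of degree two, which satisfy $\mathbb E\psi^4\le81(\mathbb E\psi^2)^2$ by hypercontractivity. Summing (4) over them shows that the expected squared Frobenius risk of $B\cup R$ exceeds that of $w$ by at most $144\sqrt\delta\,\mathbb E\|\theta\|^4$.

## 6 Conclusion

For quadratic models with a Gaussian prior, the overhead of observation selection is nearly linear in the number of unknowns, as it is for linear models. This holds for the error of the optimal estimator and uniformly over all measurement families and noise levels.

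Two computational questions remain open. We round any given fractional design, but we do not minimize $\mathrm{Tr}\,M_w$ over $w$. We also do not know whether a near-linear core can be found in polynomial time at all noise levels. Theorem 4(b) covers bounded signal-to-noise ratios, and Theorem 5 covers the noiseless case. We have not optimized constants or logarithmic factors, and we report no experiments.

# Supplementary Material

We write $[x]_b$ for the point of $[-b,b]$ nearest to $x$.

## Proof of Lemma 1

Let $\mu$ be the Gaussian measure of $\mathcal B$. Assume $\mu>0$ and put $\ell=\log(1/\mu)$. Let $\Theta$ be the $m\times c$ matrix with columns $\theta_l$, and let $\mathbf 1\in\mathbb R^c$ be the all-ones vector. Then
$$Q_i=\tfrac12\mathrm{Tr}(X_i\Theta\Theta^\top)+z_i^\top\Theta\mathbf 1.$$

Let $u\in\mathbb R^c$ satisfy $\|u\|=1$ and $u^\top\mathbf 1=1$. There is an orthogonal matrix $O$ with $Oe_1=u$ and $O\mathbf 1=\mathbf 1$. Indeed, take the identity if $u=e_1$, and the reflection in $(u-e_1)^\perp$ otherwise. The matrix $\Theta O$ has the same law as $\Theta$, gives the same $Q$, and has first column $\Theta u$. Hence
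$$\mathbb E\big[1_{\mathcal B}(\Theta u)\,a(Q)\big]=\mathbb E\big[1_{\mathcal B}(\theta_1)\,a(Q)\big]\ge\mu/4.$$

Now choose $u=\mathbf 1/c+\sqrt{1-1/c}\;v$, with $v$ uniform on the unit sphere of $\mathbf 1^\perp$. Put $h(\Theta)=\mathbb E_u1_{\mathcal B}(\Theta u)$. Averaging over $u$, and using Cauchy–Schwarz with $a^2\le a$, gives
$$\mu^2/16\le\eta\,\mathbb Eh^2=\eta\,\mathbb E_{u,u'}\Pr(\Theta u\in\mathcal B,\ \Theta u'\in\mathcal B),\tag{7}$$
where $u'$ is an independent copy of $u$.

Given $u$ and $u'$, the vectors $\Theta u$ and $\Theta u'$ are jointly Gaussian, each standard, with cross-covariance $\gamma I$ for $\gamma=u^\top u'$. For such a pair, Gaussian hypercontractivity (O'Donnell, 2014, Section 11.1) states that $\mathbb Ef(\Theta u)g(\Theta u')\le\|f\|_{1+|\gamma|}\|g\|_{1+|\gamma|}$. The probability in (7) is therefore at most
$$\mu^{2/(1+|\gamma|)}\le\mu^{2-2|\gamma|}=\mu^2e^{2\ell|\gamma|}.$$

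Here $\gamma=1/c+(1-1/c)\zeta$, where $\zeta$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{c-1}$. The variable $\zeta$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/(c-1))$. Thus $\mathbb Ee^{t|\zeta|}\le2e^{t^2/(2(c-1))}$, and
$$\mathbb Ee^{2\ell|\gamma|}\le2\exp\big(2\ell/c+2\ell^2/c\big).$$
Substituting into (7) gives $\exp(2\ell(\ell+1)/c)\ge1/(32\eta)=8>e^2$. So $(\ell+1)^2\ge c$, which means $\mu\le e^{1-\sqrt c}$. ∎

## Proof of Theorems 1 and 4

We may assume $n>s$, since $[n]$ is always a core. In parts (a) and (b) this ensures $n\ge150$ and $m\le n$.

For fixed $p$ and $S$, let $e_i(p,S)=\Pr(|\hat Q_i-Q_i|>\sqrt\varepsilon)$ in the model (6). Call a solver *accurate* if, whenever $\sum_ip_i\le s$ and $S$ is drawn with independent inclusion probabilities $p_i$,
$$\sum_ip_i\,\mathbb E_S\,e_i(p,S)\le\eta s/8.\tag{8}$$

**Step 1: the output is a core.** By Hoeffding's inequality, each of the events $\hat e_i<e_i-\eta/4$ and $\hat e_i>e_i+\eta/4$ has conditional probability at most $e^{-T\eta^2/8}$. For large $C_0$ we have $5Tn\,e^{-T\eta^2/8}\le\delta/3$. So with probability at least $1-\delta/3$, every pass of every index $i$ occurs in a round with $e_i(p,S)\le\eta$. Fix such an execution.

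An index $i$ outside the output has passed in $T$ rounds. Let $S_1,\dots,S_T\subseteq B$ be the samples of these rounds. They are disjoint, because a sampled index gets weight zero. For each $j\le T$, draw fresh $\theta_2,\dots,\theta_c$ and run the solver of that round on
$$y_{S_j}+\sum_{l\ge2}q_{S_j}(\theta_l).$$
Form the estimate $\hat Q_i-\sum_{l\ge2}q_i(\theta_l)$, and let $\hat q_i$ be a median of the $T$ estimates.

Apply Lemma 1 to each of these rounds, with $a(Q)$ equal to the probability over the noise that $|\hat Q_i-Q_i|>\sqrt\varepsilon$. Outside a set of $\theta$ of measure at most $Te^{1-\sqrt c}\le\delta/(2n)$, each estimate misses $q_i(\theta)$ by more than $\sqrt\varepsilon$ with conditional probability below $1/4$. Given $\theta$, the estimates are independent, since the sets $S_j$ are disjoint. By Hoeffding's inequality, the median then misses with probability at most $e^{-T/8}\le\delta/(2n)$. A union bound over $i$ verifies Definition 2.

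**Step 2: an accurate solver gives a small output.** Condition on the past at the start of a round, and let $\omega=\sum_i\lambda_i$. Indices with $p_i=1$ lose all their weight. The others satisfy $\lambda_i=p_i\omega/s$, and they lose at least half their weight unless $\hat e_i>3\eta/4$. By the inequalities of Markov and Hoeffding,
$$\Pr(\hat e_i>3\eta/4)\le(2/\eta)\,\mathbb E_Se_i+1/4.$$
By (8), the expected total weight after the round is at most
$$\frac\omega2+\frac12\Big(\frac\omega s\cdot\frac2\eta\cdot\frac{\eta s}8+\frac\omega4\Big)=\frac{3\omega}4.$$

Every positive weight is at least $2^{-T}$. Hence a positive weight survives all rounds with probability at most $2^Tn(3/4)^{5T}\le n2^{-T}\le\delta/3$. By Chernoff's bound, some sample has more than $2s$ elements with probability at most $5Te^{-s/3}\le\delta/3$. Together with Step 1, with probability at least $1-\delta$ the output is a core of size at most $10sT$.

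It remains to verify (8) for the two solvers. Put $L(v)=\sum_ip_i\min\{1,v_i^2\}$, and note that
$$\sum_ip_i\,1\{|v_i|>\sqrt\varepsilon\}\le L(v)/\varepsilon.\tag{9}$$

**Step 3: the least-squares solver.** A measurable solver exists: take the first sufficiently good point in an enumeration of the rational points. We count sign patterns, as in Srebro et al. (2004).

Condition on $\theta_1,\dots,\theta_c$ and let $d=cm$. For $x=(x_1,\dots,x_c)\in\mathbb R^d$, put $v_i(x)=\sum_lq_i(x_l)-Q_i$. The output $\hat x$ of the solver satisfies
$$\sum_{i\in S}\big(v_i(\hat x)^2-2\nu_iv_i(\hat x)\big)\le1.$$

Let $b_i(x)$ be $[v_i(x)]_n$ rounded down to a multiple of $n^{-2}$. With probability at least $1-1/n$, all $|\nu_i|\le n$. On this event, clipping $v$ to $[-n,n]$ does not increase $v^2-2\nu_iv$, and rounding changes it by at most $4/n$. Therefore $b=b(\hat x)$ satisfies
$$\sum_{i\in S}(b_i^2-2\nu_ib_i)\le5.\tag{10}$$

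The vector $b(x)$ is determined by the signs of the polynomials $v_i(x)-jn^{-2}$, for $i\in[n]$ and integers $|j|\le n^3$. There are $N\le3n^4$ of them. If $N\ge d$, then $N$ polynomials of degree at most two in $d$ variables have at most $(16eN/d)^d$ sign patterns in $\{-,0,+\}^N$ (Warren, 1968; Goldberg and Jerrum, 1995). If $N<d$, they have at most $3^d$. So $b(x)$ ranges over a set of at most $(150n^4)^d\le n^{5d}$ vectors, and this set does not depend on $S$ or $\nu$.

For a fixed vector $b$, the inequality $1-e^{-t/8}\ge\min\{1,t\}/9$ for $t\ge0$ gives
$$\mathbb E\exp\Big(-\frac14\sum_{i\in S}(b_i^2-2\nu_ib_i)\Big)=\prod_i\big(1-p_i(1-e^{-b_i^2/8})\big)\le e^{-L(b)/9}.$$
Thus (10) holds for $b$ with probability at most $e^{5/4-L(b)/9}$. By a union bound, it holds for some $b(x)$ with $L(b(x))\ge54d\log n$ with probability at most $4/n$.

We have $L(v(x))\le L(b(x))+2/n$, and $L\le n$ always. It follows that
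$$\mathbb EL(v(\hat x))\le54d\log n+6\le60\,cm\log n.$$
By (9), condition (8) holds for $s\ge480cm\Lambda/(\eta\varepsilon)$. Since $c=O(\Lambda^2)$ and $T=O(\Lambda)$, this proves part (a) and Theorem 1.

**Step 4: the convex solver.** We have $\|H_i\|_F^2=\frac12\mathrm{Var}\,q_i(\theta)\le\rho$. Hence $A\succeq I$ and $\mathrm{Tr}\,A\le2m+1\le3m$.

Let $\bar\theta_l=(\theta_l,1)$ and $W^*=\sum_l\bar\theta_l\bar\theta_l^\top$. Then $Q_i=\langle H_i,W^*\rangle$ and $\mathbb EW^*=cI$. By Markov's inequality, $\Pr(W^*\notin\mathcal K)\le\eta/16$.

Condition on a value $W^*\in\mathcal K$. Put $v_i(W)=\langle H_i,W-W^*\rangle$ and
$$Z(W)=\sum_{i\in S}\big(|\nu_i-v_i(W)|-|\nu_i|\big).$$
The function $v\mapsto\mathbb E|\nu_i-v|-\mathbb E|\nu_i|$ is even and convex. Its second derivative is twice the standard normal density, which exceeds $2/5$ on $[-1,1]$. So $\mathbb EZ(W)\ge L(v(W))/5$ for each fixed $W$. Since $Z(\hat W)\le1$,
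$$\tfrac15\,\mathbb EL(v(\hat W))\le1+\mathbb E\sup_{W\in\mathcal K}\big(\mathbb EZ(W)-Z(W)\big).$$

Let $\tau_i$ be independent uniform signs and let $\tilde H_i=A^{-1/2}H_iA^{-1/2}$. Each summand of $Z$ is a $1$-Lipschitz function of $v_i(W)$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Chapter 4) bound the last expectation by
$$2\,\mathbb E\sup_{W\in\mathcal K}\Big\langle\sum_{i\in S}\tau_iH_i,W\Big\rangle\le\frac{96cm}\eta\,\mathbb E\Big\|\sum_{i\in S}\tau_i\tilde H_i\Big\|.$$

The matrices $1\{i\in S\}\tau_i\tilde H_i$ are independent and centered, with norm at most $\sqrt\rho$. Since $A^{-1}\preceq I$, their total variance satisfies
$$\sum_ip_i\tilde H_i^2\preceq A^{-1/2}\Big(\sum_ip_iH_i^2\Big)A^{-1/2}\preceq\frac{\rho s}mI.$$
The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) bounds the expected norm of their sum by
$$\sqrt{2(\rho s/m)\log(2m+2)}+\tfrac13\sqrt\rho\,\log(2m+2)\le C\sqrt{\rho s\Lambda/m},$$
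where we used $m\le n$ and $s\ge m\Lambda$. Removing the conditioning and applying (9),
$$\sum_ip_i\,\mathbb E_Se_i\le\frac{\eta s}{16}+\frac{Cc\sqrt{\rho ms\Lambda}}\varepsilon.$$
This gives (8) once $s$ is a large multiple of $c^2\rho m\Lambda/\varepsilon^2=O(\rho m\Lambda^5/\varepsilon^2)$.

Finally, $s<n$ implies that $\rho$, $1/\varepsilon$ and $\Lambda$ are at most $n$. The objective is convex with a polynomially bounded Lipschitz constant. The set $\mathcal K$ is the image of $\{W\succeq0:\mathrm{Tr}\,W\le1\}$ under a linear map whose norm and inverse norm are polynomially bounded. The ellipsoid method therefore reaches additive accuracy $1$ in polynomial time. The predictors of Step 1 use at most $nT$ further calls. This proves part (b). ∎

## Proof of Theorem 2

We first treat a single bounded signal. The first inequality below compares a weak Gaussian channel with an erasure channel, in the spirit of Polyanskiy and Wu (2017).

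**Lemma 2.** *Let $(\psi,r,Z)$ be random, with $\mathbb E\psi^4<\infty$ and $|r|\le\sqrt\varepsilon$. Let $\nu\sim\mathcal N(0,1)$ be independent of them, and put $\phi(t)=\mathrm{mmse}(\psi\mid Z,\sqrt t\,r+\nu)$. For $t\in[0,1]$ and $\pi=\min\{1,(1+\varepsilon)t\}$,*
$$\phi(t)\ge(1-\pi)\phi(0)+\pi\phi(1),\qquad\phi(t)\ge e^{-\varepsilon t}\phi(0).$$

*Proof.* Let $\xi_t=tr+\beta_t$, where $\beta$ is an independent Brownian motion. Let $\mathcal F_t$ be generated by $Z$ and $(\xi_u)_{u\le t}$. The path up to time $t$ is determined by $\xi_t$ and an independent Brownian bridge, so $\phi(t)=\mathbb E\,\mathrm{Var}(\psi\mid\mathcal F_t)$.

Put $\kappa_t=\mathrm{Cov}(\psi,r\mid\mathcal F_t)$. The filtering equation (Liptser and Shiryaev, 2001, Theorem 8.1) states that $d\,\mathbb E[\psi\mid\mathcal F_t]=\kappa_t\,d\bar\beta_t$, where $\bar\beta$ is the innovation Brownian motion. By the Itô isometry, $\phi$ is absolutely continuous and $-\phi'(t)=\mathbb E\kappa_t^2$ almost everywhere. Cauchy–Schwarz gives $\mathbb E\kappa_t^2\le\varepsilon\phi(t)$, which proves the second inequality.

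For the first, we may assume $t<1$. Put $D(t)=\phi(t)-\phi(1)\ge0$. Given $\mathcal F_t$, the increment $\xi_1-\xi_t$ has covariance $(1-t)\kappa_t$ with $\psi$. Its variance is at most $(1-t)^2\varepsilon+(1-t)\le(1+\varepsilon)(1-t)$. The best linear update of $\mathbb E[\psi\mid\mathcal F_t]$ from this increment therefore shows that
$$D(t)\ge\frac{1-t}{1+\varepsilon}\,\mathbb E\kappa_t^2=-\frac{1-t}{1+\varepsilon}D'(t)\quad\text{a.e.}$$
So $D(t)(1-t)^{-1-\varepsilon}$ is nondecreasing. By Bernoulli's inequality, $D(t)\ge(1-t)^{1+\varepsilon}D(0)\ge(1-\pi)D(0)$. ∎

**Lemma 3.** *If $\Pr(Y\ne\tilde Y)\le\delta$, then $|\mathrm{mmse}(\psi\mid Y)-\mathrm{mmse}(\psi\mid\tilde Y)|\le8(\delta\,\mathbb E\psi^4)^{1/2}$.*

*Proof.* Let $f(Y)=\mathbb E[\psi\mid Y]$, and consider the estimator $[f(\tilde Y)]_b$. If $|\psi|\le b$ and $Y=\tilde Y$, its squared error is at most $(\psi-f(Y))^2$. If $|\psi|\le b$ and $Y\ne\tilde Y$, it is at most $4b^2$. If $|\psi|>b$, it is at most $4\psi^2\le4\psi^4/b^2$. The excess risk is thus at most $4b^2\delta+4\mathbb E\psi^4/b^2$. Optimize over $b$, and then exchange $Y$ and $\tilde Y$. ∎

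We now prove the theorem. Normalize $\sigma_i=1$. Let $Z$ consist of $y_B$ and the internal randomness of the predictors. For $i\notin B$, put $r_i=[q_i(\theta)-\hat q_i]_{\sqrt\varepsilon}$. For $v\in[0,1]^n$, define
$$\Phi(v)=\mathrm{mmse}\big(\psi\mid Z,(\sqrt{v_i}\,(q_i(\theta)-\hat q_i)+\nu_i)_{i\notin B}\big),$$
$$\tilde\Phi(v)=\mathrm{mmse}\big(\psi\mid Z,(\sqrt{v_i}\,r_i+\nu_i)_{i\notin B}\big).$$
Since $B$ is a core, the two sets of data agree with probability at least $1-\delta$. By Lemma 3, $|\Phi(v)-\tilde\Phi(v)|\le\Delta/2$ for every $v$.

Each $\hat q_i$ is a function of $Z$, and the internal randomness is independent of $(\theta,\nu)$. Hence $\Phi(1_R)=\mathrm{mmse}(\psi\mid y_{B\cup R})$ and $\tilde\Phi(0)=\mathrm{mmse}(\psi\mid y_B)$. Also $\Phi(w)\le\mathrm{mmse}(\psi\mid y^w)$, because $y^w_B$ can be simulated from $y_B$ by scaling and adding noise.

For $i\notin B$, the noise $\nu_i$ is independent of $\psi$, $r_i$, $Z$ and all the other observations. So Lemma 2 applies to the $i$-th coordinate of $\tilde\Phi$, whatever the values of the other coordinates. Applying it to one coordinate at a time gives
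$$\mathbb E_R\,\tilde\Phi(1_R)\le\tilde\Phi(w),\qquad\tilde\Phi(0)\le e^{\varepsilon k}\,\tilde\Phi(w).$$
Passing from $\tilde\Phi$ to $\Phi$ proves (4) and (5). ∎

## Proof of Theorem 3

By Theorem 1, choose an $(\varepsilon/3,(\delta/56)^2)$-core $B$ of size at most $Cm\Lambda^4/\varepsilon$. Apply Theorem 2 to $\psi=a^\top\theta$ for each $a\in\mathbb R^m$. Since $\mathbb E\psi^4=3(a^\top Pa)^2$, we have $\Delta\le\frac\delta2a^\top Pa$. Then (5) gives part (b), and (4) gives
$$\mathbb E_R\,M_{B\cup R}\preceq M_w+\tfrac\delta2P,\qquad\mathbb E|R|\le(1+\varepsilon/3)k.$$

For $\alpha=\varepsilon/3$ we have $\mathbb Ee^{\alpha|R|}\le\exp(\alpha(1+\alpha)\mathbb E|R|)$ and $(1+\alpha)^2\le1+\varepsilon$. Hence, with probability at least $1-\delta/2$,
$$|R|\le(1+\varepsilon)k+(3/\varepsilon)\log(2/\delta).$$
Among these outcomes, choose $S=B\cup R$ with the least $\mathrm{Tr}\,M_S$. Then
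$$(1-\delta/2)\,\mathrm{Tr}\,M_S\le\mathrm{Tr}\,M_w+\tfrac\delta2\mathrm{Tr}\,P.$$
Since $\mathrm{Tr}\,M_S\le\mathrm{Tr}\,P$, part (a) follows. ∎

## Proof of Proposition 1

(a) Let $P=I$, and observe each coordinate $\lceil1/\varepsilon\rceil$ times with unit noise. Suppose a core keeps $j$ copies of some coordinate and discards at least one. The posterior of that coordinate is Gaussian with variance $1/(1+j)$. Any estimator is therefore within $\sqrt\varepsilon$ of it with probability at most $\sqrt{2\varepsilon(1+j)/\pi}$. This probability must be at least $1/2$, so $j\ge\pi/(8\varepsilon)-1\ge1/(4\varepsilon)$. The same bound holds if all copies are kept. Sum over the coordinates.

(b) Fix $S$ and let $N=n-|S|$. We may assume $N\ge1$. For each of the $N$ supports $\{a,b\}\notin S$, the data $y_S$ are pure noise and have the same law.

Since $\sqrt\varepsilon\sigma<1/2$, a successful prediction identifies which of these supports occurred. The failure probability is therefore at least $(N-1)/n$, which gives the bound on cores.

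Distinct values of $\theta$ are at squared distance at least $2$. Conditionally on the support lying outside $S$, the covariance of $\theta$ thus has trace at least $1-1/N$, and $y_S$ is independent of $\theta$. Hence $\mathrm{Tr}\,M_S\ge(N-1)/n$.

For $w_i=1/n$, the largest entry of $y^w$ identifies the support with probability tending to one as $\sigma\to0$. ∎

## Proof of Theorem 5

Let $J(x)$ be the $n\times m$ Jacobian of $q$, and let $G(x,g)=[J(x)\ \ J(g)]$. A subscript $B$ selects rows. Almost surely, the rank of $G(g_1,g_2)$ is the maximum rank of $G$. Then $G_B$ has a $|B|\times|B|$ minor $D(x,g)$ that is a nonzero polynomial, and
$$\ker G_B(x,g)=\ker G(x,g)\quad\text{whenever }D(x,g)\ne0.\tag{11}$$

Let $\mathcal V$ be the Zariski closure of $q_B(\mathbb C^m)$. For every $x$, the column space of $J_B(x)$ lies in the Zariski tangent space of $\mathcal V$ at $q_B(x)$. Equality holds outside a proper algebraic subset of $\mathbb C^m$, by generic smoothness (see Garamvölgyi, 2023, Theorem 2.1). Such a subset meets $\mathbb R^m$ in a null set. So for almost every real $\theta$, equality holds at $\theta$ and $D(\theta,\cdot)\not\equiv0$.

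Fix such a $\theta$, and let $q_B(\theta')=q_B(\theta)$. The column space of $J_B(\theta')$ lies in that of $J_B(\theta)$, so $J_B(\theta')=J_B(\theta)F$ for a real matrix $F$. Expanding (1) gives, for every $g$,
$$J(\theta)(g-\theta)-J(\theta')(g-\theta')+J(g)(\theta'-\theta)=2\big(q(\theta')-q(\theta)\big).\tag{12}$$
The rows in $B$ therefore satisfy
$$J_B(\theta)\big[(g-\theta)-F(g-\theta')\big]+J_B(g)(\theta'-\theta)=0.$$
By (11), the same identity holds with $J$ in place of $J_B$ for a dense set of $g$, and by continuity for all $g$. Taking $g=\theta'$ gives $(J(\theta)+J(\theta'))(\theta'-\theta)=0$. By (12) with $g=\theta'$, this says $q(\theta')=q(\theta)$.

For the last claim, take the $2m$ polynomials $\theta_a^2$ and $\theta_a^2+2\theta_a$, $a\in[m]$. Suppose one of them is omitted. Reflecting $\theta_a$ about the vertex of the other parabola preserves all retained values, and it changes the omitted value for almost every $\theta$. ∎
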